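# Graph growth and boundedness of solutions in diffusively coupled antithetic feedback systems

Claude

*Autonomous unpublished manuscript*

## Abstract

Wafi, de Oliveira and Sontag recently showed that an antithetic controller in feedback with a stable positive linear plant has only bounded solutions. Such circuits operate inside cells, and neighboring cells exchange molecules. Suppose that $N$ identical cells share their plant species by diffusion on a graph of bounded degree, while the controller species stay in place. Is there a bound that does not depend on $N$?

For families of graphs closed under taking subgraphs, we prove that such a bound exists for every circuit if and only if balls in the graphs grow subexponentially. If they do not, there is a circuit that is globally stable on every finite graph and yet, along a sequence of trees, amplifies a perturbation of size at most $\delta\le1$ per cell to a concentration of at least $\delta N^\alpha$, with $\alpha>0$. For circuits of loop gain less than one, this amplification is $O(\sqrt N)$. Complete binary trees show that the exponent $1/2$ cannot be lowered within that class.

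## 1. Introduction

Our subject is a network of $N$ identical cells at the vertices of a finite undirected graph $\Gamma$. Cell $i$ contains an antithetic controller, with actuator $u_i\ge0$ and sensor $v_i\ge0$, and a linear plant with state $x_i\in\mathbb R^n_+$:

$$
\begin{aligned}\dot u_i&=\mu-\eta u_iv_i,\\ \dot v_i&=y_i-\eta u_iv_i,\end{aligned}
\qquad\text{and}\qquad
\begin{aligned}\dot x_i&=Ax_i+bu_i+D\sum_{j\sim i}(x_j-x_i),\\ y_i&=c^\top x_i.\end{aligned}
\tag{1}
$$

Here $\mu,\eta>0$, the matrix $A$ is Metzler and Hurwitz, $b,c\in\mathbb R^n_+$, and $G:=-c^\top A^{-1}b>0$. The matrix $D$ of diffusion rates is diagonal and nonnegative. We call $(\mu,\eta,A,b,c,D)$ a *circuit*. Unequal sequestration coefficients in the two controller equations can be made equal by rescaling $v$ and $c$. We ask when the solutions of (1) obey bounds independent of $N$.

The antithetic motif was proposed by Briat, Gupta and Khammash [1] as a chemical realization of integral control, and has been built in living cells [2]. Its regulatory function survives diffusion. On every graph, (1) has a single equilibrium, at which each cell is in the state

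$$
u^*=\mu/G,\qquad v^*=G/\eta,\qquad x^*=-A^{-1}b\,u^*,\qquad y^*=\mu .
$$

For one cell, this equilibrium may be unstable, and cascade plants have a Poincaré–Bendixson property [3]. Wafi, de Oliveira and Sontag [4] proved that all solutions are bounded, for every plant as above. Jongeneel [5] then proved global stability for first-order plants. These results concern a single loop, and to our knowledge size-independent bounds for (1) have not been studied.

Related failures are known in other settings. Molecular integral controllers can diverge when the equilibrium is lost [6], and diffusion can cause blowup in systems with immobile species [7]. Disturbances can grow along vehicle strings [8], and high-order consensus can become unstable as a network grows [9]. In the failure found here, the coupling is symmetric and every finite network converges to the correct equilibrium. Only the size of the transient diverges.

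The deciding property is the growth of balls in the graph. Its linear precedent is the theorem of Sturm [10], and of Bauer, Hua and Keller [11] for graphs, that uniform subexponential growth makes the $\ell^p$ spectrum of the Laplacian independent of $p$. We obtain a nonlinear estimate under this condition, valid also for oscillating circuits, and a converse for every bounded-degree family closed under subgraphs.

The argument of [4] has two halves, which behave differently in a network. The first bounds the actuator by "persistently negative feedback." This mechanism is local, and we express it by a maximum of three linear forms that works on any graph of bounded degree. The second bounds the sensor through a linear auxiliary function. Its network version $W$ satisfies $H\dot W=u-u^*\mathbf 1$, where $H$ is the inverse of the network's DC gain matrix.

Under subexponential growth, $H$ is nearly local and an energy estimate can be centered at each cell. Under exponential growth, the absolute row sums of $H$ can grow like a power of $N$. Some cell must then supply a very large cumulative correction. Its actuator is bounded, so this takes a long time, and we show that at low gain such a slow recovery forces a large sensor concentration.

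Section 2 proves the main theorem, using two technical facts from the appendix. Section 3 treats binary trees and expanders, Section 4 gives a concrete circuit, and Section 5 discusses what remains open.

## 2. Main boundedness results

Inequalities between vectors or matrices are entrywise. We write $\|\cdot\|$ for the maximum norm and $|\cdot|$ for the Euclidean norm, and use the same symbols for the induced matrix norms. The full state is $w=(u,v,x)$, and all initial states are nonnegative. A tilde denotes deviation from equilibrium. Standard facts about Metzler matrices can be found in [12].

All graphs have degrees at most a fixed $q$. The Laplacian $(Lf)_i=\sum_{j\sim i}(f_i-f_j)$ then has spectrum in $[0,2q]$. For a family $\mathcal F$ of finite graphs, let $\beta(r)$ be the largest number of vertices in a ball of radius $r$ in a member of $\mathcal F$. The family has *subexponential growth* if $r^{-1}\log\beta(r)\to0$. The finite subgraphs of a lattice $\mathbb Z^d$ are an example.

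The *loop gain* of a circuit is its DC gain times its mean delay,

$$
K:=\int_0^\infty t\,c^\top e^{tA}b\,dt=c^\top A^{-2}b .
$$

To measure transients, start at equilibrium and add $\delta$ to $v_i$ in some set of cells. Let $M_\Gamma(\delta)$ be the supremum of $\|v(t)\|$ over all such sets and all $t\ge0$.

**Theorem 1.** *Let $\mathcal F$ be a family of finite graphs with degrees at most $q$.*

*(a) Suppose that $\mathcal F$ has subexponential growth. For every circuit there is a constant $C$ such that, for all $\Gamma\in\mathcal F$ and $R\ge1$, each solution of (1) with $\|w(0)\|\le R$ satisfies*

$$
\|w(t)\|\le CR\quad\text{for } t\ge0,\qquad\quad \|w(t)\|\le C\quad\text{for } t\ge CR .
$$

*(b) Suppose that $\mathcal F$ is closed under taking subgraphs (deleting vertices or edges) and does not have subexponential growth. Then there are a circuit with $K<1$, an exponent $\alpha>0$, and trees $\Gamma_k\in\mathcal F$ with $N_k\to\infty$ vertices, such that*

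$$
M_{\Gamma_k}(\delta)\ge\delta N_k^\alpha\qquad\text{for all }k\text{ and all }\delta\in(0,1].
$$

*For this circuit, the equilibrium is globally asymptotically stable on every finite graph.*

Thus, for families closed under subgraphs, the conclusion of (a) is equivalent to subexponential growth. Part (a) also applies to a family consisting of one graph. Every fixed network therefore has an ultimate bound independent of the initial state.

Lemma 1 sets up the auxiliary function, and Lemma 2 bounds $u$ and $x$ on every graph. A weighted energy then bounds $v$ and gives (a). For (b), Theorem 2 bounds $M_\Gamma$ from below in terms of $\|H\|$, and Lemmas 3 and 4 make $\|H\|$ large.

Throughout, $C$ and $\gamma$ are positive constants that may change from line to line. They depend on the circuit and on $q$, and on the family $\mathcal F$ or the number $\lambda$ when one has been fixed. They never depend on the individual graph, the solution, or $\delta$.

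### 2.1. Proof of Theorem 1(a)

Each component of the vector field is nonnegative where the corresponding coordinate vanishes, so the nonnegative orthant is invariant. Solutions exist for all $t\ge0$, because $\dot u_i\le\mu$, the plant is linear, and $\dot v_i\le y_i$.

Write the coupled plant as $\dot x=\mathcal Ax+\mathcal Bu$, $y=\mathcal Cx$, where

$$
\mathcal A=I\otimes A-L\otimes D,\qquad \mathcal B=I\otimes b,\qquad \mathcal C=I\otimes c^\top .
$$

Define the rational functions

$$
\nu(s)^\top:=c^\top(sD-A)^{-1},\qquad g(s):=\nu(s)^\top b .
$$

**Lemma 1.** *The following hold on every graph with degrees at most $q$.*

1. *$\|e^{t\mathcal A}\|=\|e^{tA}\|$ for $t\ge0$. In particular, $\|\mathcal A^{-1}\|\le C$.*
2. *For $s\ge0$, we have $0\le\nu(s)\le\nu(0)$ and $0<g(s)\le G$.*
3. *$-\mathcal C\mathcal A^{-1}\mathcal B=g(L)$, and $H:=g(L)^{-1}$ is symmetric with spectrum in $[1/G,C]$.*
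4. *The vector $\psi:=-\mathcal C\mathcal A^{-1}\tilde x$ satisfies $\|\psi\|\le C\|\tilde x\|$ and $|\psi|\le C|\tilde x|$. Along solutions,*

$$
W:=\tilde v-\tilde u+\psi\qquad\text{satisfies}\qquad H\dot W=\tilde u. \tag{2}
$$

*Proof.* The matrix $\mathcal A$ is Metzler, so $e^{t\mathcal A}\ge0$. Since $L\mathbf 1=0$, its vector of row sums is $\mathbf 1\otimes e^{tA}\mathbf 1$. This proves the first assertion.

The exponential is monotone on Metzler matrices, so

$$
0\le e^{-ts\|D\|}e^{tA}\le e^{t(A-sD)}\le e^{tA}.
$$

Integrating over $t\ge0$ and using $G>0$ gives the second assertion.

In an orthonormal eigenbasis of $L$, the matrix $\mathcal A$ splits into blocks $A-sD$ with $s\in[0,2q]$. This gives the third assertion and the Euclidean bound on $\psi$. The other bound on $\psi$ follows from $\|\mathcal A^{-1}\|\le C$. Finally, $\dot v-\dot u=\mathcal C\tilde x$ and $\dot\psi=-\mathcal C\tilde x+g(L)\tilde u$, which gives (2). ∎

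At any equilibrium $g(L)u=\mu\mathbf 1$, so the lemma also proves the uniqueness stated in the introduction.

We next bound the actuator. Maxima of linear forms are a familiar tool for reaction networks [13]. The one below encodes the feedback mechanism of [4].

**Lemma 2.** *On every graph with degrees at most $q$,*

$$
\|u(t)\|+\|x(t)\|\le C\bigl(1+e^{-\gamma t}\|w(0)\|\bigr)\qquad\text{for all }t\ge0 .
$$

*Proof.* Fix a cell $i$, and let $\xi$ solve

$$
\dot\xi=(A-qD)\xi+bu_i,\qquad \xi(0)=0 .
$$

Since $\dot x_i\ge(A-qD)x_i+bu_i$, we have $0\le\xi\le x_i$, and hence $c^\top\xi\le y_i$.

The matrix $A-qD$ is Metzler and Hurwitz. There are therefore a vector $p>0$ and a number $a>0$ with $p^\top(A-qD)\le-2ap^\top$. Scale $p$ so that $p^\top b\le a$, and choose $\epsilon\in(0,1]$ with $\epsilon\nu(q)\le p/2$. Set

$$
V:=\max\bigl\{\,u_i,\ \ 2u_i-v_i-\epsilon\nu(q)^\top\xi,\ \ p^\top\xi\,\bigr\}.
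$$

We estimate the derivative of each form at a time when it equals $V$.

**First form.** Comparison with the other two forms gives $v_i\ge u_i-\epsilon\nu(q)^\top\xi\ge u_i/2$. Hence

$$
\dot u_i\le\mu-\eta V^2/2\le\mu+\eta/2-\eta V .
$$

**Second form.** Here $u_i\ge V/2$, and the derivative is

$$
2\mu-\eta u_iv_i-y_i+\epsilon c^\top\xi-\epsilon g(q)u_i\le 2\mu-\epsilon g(q)V/2 .
$$

**Third form.** The derivative is at most $-2aV+au_i\le-aV$.

The right derivative of $V$ is thus at most $C-\gamma V$. As $V(0)\le2u_i(0)$, we obtain $u_i(t)\le C+2u_i(0)e^{-\gamma t}$. The estimate for $x$ follows from variation of constants and Lemma 1. ∎

It remains to bound the sensor. We use exponentially weighted energies, as is customary for dissipative equations on unbounded domains [14]. Connected components evolve independently, so assume that $\Gamma$ is connected, with graph distance $d_{ij}$.

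By Lemma 2, there is a time $t_0\le C\log R$ after which $\|u\|+\|x\|\le C$. On $[0,t_0]$, the same lemma and $\dot v_i\le y_i$ give $\|w\|\le CR$. For $t\ge t_0$, Lemma 1 gives

$$
\|W-v\|\le C,\qquad \|\dot W\|\le C_1, \tag{3}
$$

with constants independent of $R$.

Proposition 1 in the appendix provides $\vartheta\in(0,1)$ such that $|H_{ij}|\le C\vartheta^{d_{ij}}$. Consequently,

$$
\max_i\sum_j|H_{ij}|\,(e^{\varepsilon d_{ij}}-1)\le C\sum_{r\ge0}\beta(r)\vartheta^r(e^{\varepsilon r}-1). \tag{4}
$$

By subexponential growth and dominated convergence, the right side tends to zero as $\varepsilon\downarrow0$. Fix $\varepsilon>0$ for which it is at most $u^*/(2C_1)$.

For a cell $o$, put $\rho_i=e^{-\varepsilon d_{oi}}$. Subexponential growth also gives $\sum_i\rho_i^2\le C$. Define

$$
E_o:=\frac12\sum_{i,j}\rho_i\rho_jH_{ij}W_iW_j+\frac1\eta\sum_i\rho_i^2u_i,
\qquad Z_o:=\sum_i\rho_i^2|W_i| .
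$$

For $t\ge t_0$, the spectral bounds on $H$ imply

$$
\frac{W_o^2}{2G}\le E_o\le C+C\|W\|Z_o. \tag{5}
$$

Differentiating and using (2), we find

$$
\dot E_o=\sum_i\rho_i^2\Bigl[W_i(u_i-u^*+e_i)+\frac\mu\eta-u_iv_i\Bigr],
\qquad e_i:=\sum_jH_{ij}\Bigl(\frac{\rho_j}{\rho_i}-1\Bigr)\dot W_j .
$$

Since $|\rho_j/\rho_i-1|\le e^{\varepsilon d_{ij}}-1$, estimates (3) and (4) give $|e_i|\le u^*/2$. Replacing $W_i$ by $v_i$ changes each bracket by at most $C$, and the terms $u_iv_i$ then cancel. Therefore

$$
\dot E_o\le C-\frac{u^*}2\sum_i\rho_i^2v_i\le C-\frac{u^*}{2}Z_o. \tag{6}
$$

Let $E=\max_oE_o$. By (5), $\|W\|\le\sqrt{2GE}$, and every maximizing cell satisfies $E\le C+C\sqrt E\,Z_o$. In view of (6), the right derivative of $E$ is at most $-\gamma\sqrt E$ whenever $E$ exceeds a sufficiently large constant. Since $E(t_0)\le CR^2$,

$$
\sqrt{E(t)}\le\max\{C,\ CR-\gamma(t-t_0)\}\qquad\text{for } t\ge t_0 .
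$$

Together with $\|v\|\le C+\sqrt{2GE}$, this proves both estimates in (a). ∎

### 2.2. Proof of Theorem 1(b)

The main step relates the nonlinear transient to a matrix norm.

**Theorem 2.** *Suppose that $K<1$. On every finite graph with degrees at most $q$, the equilibrium of (1) is globally asymptotically stable in the nonnegative orthant. Moreover,*

$$
\gamma\,\frac{\delta\,\|H\|}{1+\log N}\ \le\ M_\Gamma(\delta)\ \le\ v^*+C\delta\sqrt N
\qquad\text{for }0<\delta\le1. \tag{7}
$$

*Proof.* We first construct a quadratic Lyapunov function. We then show that the convergence rate is at least a constant divided by the peak of $v$. Integrating (2) finishes the proof.

**Step 1: a Lyapunov function.** The matrix

$$
\begin{pmatrix}A&b\\ \nu(0)^\top&-1\end{pmatrix}
$$

is Metzler. Its block $A$ is Hurwitz, and the Schur complement of that block is $K-1<0$. The matrix is therefore Hurwitz, and so it has a diagonal Lyapunov matrix [12]. Normalizing the last diagonal entry to one, we obtain a diagonal positive definite $P$ such that

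$$
\xi^\top P\bigl((A-sD)\xi+b\omega\bigr)+\omega\,\nu(s)^\top\xi-\omega^2\le-\gamma(|\xi|^2+\omega^2) \tag{8}
$$

holds for $s=0$ and all $(\xi,\omega)\in\mathbb R^n\times\mathbb R$.

The same inequality holds for every $s\ge0$. Indeed, its left side does not decrease when $\omega$ and the entries of $\xi$ are replaced by their absolute values. After that replacement, it does not decrease when $s$ is replaced by $0$, by Lemma 1.

Set

$$
\mathcal E:=\frac12W^\top HW+\frac{|\tilde u|^2}{2\eta u^*}+\frac12\sum_i\tilde x_i^\top P\tilde x_i,
\qquad
\mathcal D:=|\tilde u|^2+|\tilde x|^2+\sum_iv_i\tilde u_i^2 .
$$

Lemma 1 gives $\gamma|\tilde w|^2\le\mathcal E\le C|\tilde w|^2$. Using (2) and the identity $\dot u_i=-\eta(u^*\tilde v_i+v_i\tilde u_i)$, we compute

$$
\dot{\mathcal E}=\tilde x^\top(I\otimes P)(\mathcal A\tilde x+\mathcal B\tilde u)+\psi^\top\tilde u-|\tilde u|^2-\frac1{u^*}\sum_iv_i\tilde u_i^2 .
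$$

In an orthonormal eigenbasis of $L$, the first three terms are a sum of left sides of (8). Hence $\dot{\mathcal E}\le-\gamma\mathcal D$, and $|\tilde w(t)|\le C|\tilde w(0)|$. This proves Lyapunov stability and the upper bound in (7).

**Step 2: the rate of convergence.** For a given solution, let

$$
M:=\max\Bigl\{v^*,\ \sup_{t\ge0}\|v(t)\|\Bigr\},
$$

which is finite by Step 1. Substituting $\tilde v=W+\tilde u-\psi$ gives

$$
\frac{d}{dt}\,W^\top\tilde u=\tilde u^\top g(L)\tilde u-\eta u^*W^\top(W+\tilde u-\psi)-\eta\sum_iW_iv_i\tilde u_i .
$$

By Young's inequality, $v_i^2\le Mv_i$ and $M\ge v^*$,

$$
\frac{d}{dt}\,W^\top\tilde u\le-\frac{\eta u^*}2|W|^2+CM\mathcal D .
$$

Let $F=\mathcal E+(\epsilon/M)W^\top\tilde u$. For a sufficiently small $\epsilon>0$, depending only on the circuit and $q$, we have $\mathcal E/2\le F\le2\mathcal E$ and

$$
\dot F\le-\gamma\mathcal D-\frac{\epsilon\eta u^*}{2M}|W|^2 .
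$$

Since $F\le C(|W|^2+\mathcal D)$, it follows that

$$
|\tilde w(t)|\le Ce^{-\gamma t/M}|\tilde w(0)|. \tag{9}
$$

In particular, every solution converges to the equilibrium.

**Step 3: the lower bound.** Take a row of $H$ with largest absolute sum. Selecting either its positive or its negative entries gives $\sigma\in\{0,1\}^N$ with $\|H\sigma\|\ge\|H\|/2$. Start from $\tilde u=0$, $\tilde x=0$, $\tilde v=\delta\sigma$. For this solution, $W(0)=\delta\sigma$ and $M\le M_\Gamma(\delta)$.

Lemma 2 and (9) together give

$$
\|\tilde u(t)\|\le C\min\{1,\ \sqrt N e^{-\gamma t/M}\}.
$$

Since $W(t)\to0$, integration of (2) yields

$$
\frac\delta2\|H\|\le\|HW(0)\|=\Bigl\|\int_0^\infty\tilde u\,dt\Bigr\|\le CM(1+\log N).
$$

This is the lower bound in (7). ∎

The function $g$ is positive on the spectrum of $L$, but it may vanish elsewhere. Call a nonreal number $\lambda$ a *spatial zero* of the circuit if $\lambda D-A$ is invertible and $g(\lambda)=0$.

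**Lemma 3.** *(i) If $K<1$ and $\lambda$ is a spatial zero, then*

$$
M_\Gamma(\delta)\ge\gamma\,\frac{\delta\,\|(L-\lambda I)^{-1}\|}{1+\log N}\qquad\text{for }0<\delta\le1 .
$$

*(ii) Every nonreal number is a spatial zero of some circuit with $K<1$.*

*Proof.* (i) Put $b'=D(\lambda D-A)^{-1}b$. The resolvent identity gives

$$
g(s)=g(s)-g(\lambda)=-(s-\lambda)\,\nu(s)^\top b' .
$$

Diagonalizing $L$, we obtain $(L-\lambda I)^{-1}=\mathcal C\mathcal A^{-1}(I\otimes b')H$. By Lemma 1, the norm of this matrix is at most $C\|H\|$. Now apply (7).

(ii) Spatial zeros occur in conjugate pairs, so assume $\operatorname{Im}\lambda>0$. Choose a positive integer $m$ with $\pi/m<\arg\lambda$. By continuity, there is $a>0$ with $\arg(1+a\lambda)=\pi/m$. Thus $(1+a\lambda)^m=-\Lambda$ for some $\Lambda>0$. Take the plant

$$
\dot\xi_0=u-\xi_0,\qquad \dot\xi_k=\xi_{k-1}-\xi_k\quad(1\le k\le m),\qquad y=\epsilon(\xi_0+\Lambda\xi_m), \tag{10}
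$$

with $D=\operatorname{diag}(0,a,\dots,a)$ and any $\mu,\eta>0$. The matrix $\lambda D-A$ is triangular and invertible, and

$$
g(s)=\epsilon\bigl(1+\Lambda(1+as)^{-m}\bigr),\qquad K=\epsilon\bigl(1+(m+1)\Lambda\bigr).
$$

Hence $g(\lambda)=0$, and $K<1$ for small $\epsilon>0$. ∎

We now need graphs whose resolvent is large at a fixed nonreal point. For $r\ge1$ and $S\subseteq\{0,\dots,r-1\}$, let $T(r,S)$ be the rooted tree of depth $r$ in which each vertex at level $j<r$ has $n_j$ children, with $n_j=2$ for $j\in S$ and $n_j=1$ otherwise. Its size satisfies $r<N<2^{r+1}$.

Define numbers $f_j$ by

$$
f_{-1}=f_0=1,\qquad n_j(f_{j+1}-f_j)=f_j-f_{j-1}-\lambda f_j\quad(0\le j<r). \tag{11}
$$

Let $f$ be the function on the tree that equals $f_j$ on level $j$. Then $\|f\|\ge1$, and $(L-\lambda I)f$ vanishes except at the leaves. Computing its value there gives, for nonreal $\lambda$,

$$
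\|(L-\lambda I)^{-1}\|\ge\bigl|(1-\lambda)f_r-f_{r-1}\bigr|^{-1}. \tag{12}
$$

**Lemma 4.** *Under the hypotheses of Theorem 1(b), there are a nonreal $\lambda$, an exponent $\alpha>0$, and arbitrarily large trees in $\mathcal F$ on which $\|(L-\lambda I)^{-1}\|\ge\gamma N^{2\alpha}$.*

*Proof.* Proposition 2 in the appendix supplies an integer $\ell\ge1$, a number $\kappa>0$, and trees $T(r,S)\in\mathcal F$ of arbitrarily large depth. In each of them, $S$ consists of the endpoints of at least $\kappa r$ disjoint intervals $[j,j+\ell]$. We choose the frequency in (11) so that $\ell$ is a quarter of a wavelength.

Let $\theta=\pi/(2\ell)$, $\lambda_0=2-2\cos\theta$ and $\tau=\tan(\theta/2)\le1$. In the coordinates

$$
X_j=\Bigl(f_j,\ \frac{f_j\cos\theta-f_{j-1}}{\sin\theta}\Bigr)^{\!\top},
$$

recurrence (11) reads $X_{j+1}=B_{n_j}(\lambda)X_j$, where $B_1$ and $B_2$ depend continuously on $\lambda$. Substitution gives $B_1(\lambda_0)=U$ and $B_2(\lambda_0)=UJ$, with

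$$
U=\begin{pmatrix}\cos\theta&\sin\theta\\-\sin\theta&\cos\theta\end{pmatrix},\qquad
J=\begin{pmatrix}1&0\\ \tau/2&1/2\end{pmatrix}.
$$

Each interval $[j,j+\ell]$ contributes the factor $B_2B_1^{\ell-1}B_2$, which equals $UJU^\ell J$ at $\lambda_0$. Since $U^\ell$ is a quarter turn,

$$
JU^\ell J=\begin{pmatrix}\tau/2&1/2\\ \tau^2/4-1/2&\tau/4\end{pmatrix}.
$$

The squares of these entries sum to $\frac12+\frac{\tau^2+\tau^4}{16}\le\frac58$. Thus, at $\lambda_0$, each interval contributes a factor of Euclidean norm less than $0.8$, and each remaining step is an isometry.

By continuity, we can fix a nonreal $\lambda$ near $\lambda_0$, independent of $r$, for which

$$
|B_2B_1^{\ell-1}B_2|\le0.9,\qquad |B_1|\le0.9^{-\kappa/2}.
$$

There are at least $\kappa r$ intervals and at most $r$ remaining steps, so $|X_r|\le0.9^{\kappa r/2}|X_0|$. The claim follows from (12) and $N<2^{r+1}$. ∎

To finish the proof of Theorem 1(b), take $\lambda$ and the trees from Lemma 4, and the circuit from Lemma 3(ii). Lemma 3(i) gives

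$$
M_\Gamma(\delta)\ge\gamma\,\frac{\delta N^{2\alpha}}{1+\log N}\ge\delta N^\alpha
$$

once $N$ exceeds a threshold independent of $\delta$. Global stability follows from Theorem 2. ∎

## 3. Explicit analysis on binary trees and expanders

The proof of Theorem 1(b) passes to subgraphs. For complete binary trees and for expanders, this is unnecessary. On binary trees the exponent can also be read from the spatial zero.

**Theorem 3.** *Suppose that a circuit with $K<1$ has a spatial zero*

$$
\lambda=3-2\zeta-\zeta^{-1},\qquad \zeta\notin\mathbb R,\quad 2^{-1/2}<|\zeta|<1. \tag{13}
$$

*Then, for each $\alpha<\log_2(1/|\zeta|)$, all sufficiently large complete binary trees satisfy $M_\Gamma(\delta)\ge\delta N^\alpha$ for $0<\delta\le1$.*

*For every $\alpha<1/2$, this conclusion holds for a nonempty relatively open set of circuits with $K<1$, in a plant dimension depending on $\alpha$. Hence the exponent $1/2$ in (7) is optimal for the class $K<1$.*

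*Proof.* When every $n_j$ equals $2$, recurrence (11) becomes

$$
2f_{j+1}-(3-\lambda)f_j+f_{j-1}=0 .
$$

Its characteristic roots are $\zeta$ and $1/(2\zeta)$, and the second has smaller modulus. Thus $|f_j|\le C|\zeta|^j$. Since $N=2^{r+1}-1$, estimate (12) gives

$$
\|(L-\lambda I)^{-1}\|\ge\gamma N^{\log_2(1/|\zeta|)} .
$$

The first assertion follows from Lemma 3(i).

Given $\alpha<1/2$, choose $\zeta$ as in (13) with $\log_2(1/|\zeta|)>\alpha$. Then

$$
\operatorname{Im}\lambda=-(2-|\zeta|^{-2})\operatorname{Im}\zeta\ne0,
$$

so Lemma 3(ii) provides a circuit. The inequality $K<1$ persists under small changes of the parameters. By Rouché's theorem, so does a spatial zero near $\lambda$. The map $\zeta\mapsto\lambda$ is open, so that zero again has the form (13), with $\log_2(1/|\zeta|)>\alpha$. ∎

The numbers (13) are the nonreal points inside the ellipse $(\operatorname{Re}\lambda-3)^2/9+(\operatorname{Im}\lambda)^2=1$. This ellipse is known to bound the $\ell^\infty$ spectrum of the Laplacian on the infinite three-regular tree [15].

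**Corollary 1.** *Consider connected graphs with degrees at most $q$, sizes tending to infinity, and second-smallest Laplacian eigenvalues bounded away from zero. There are a circuit with $K<1$ and an exponent $\alpha>0$ such that infinitely many of these graphs satisfy $M_\Gamma(\delta)\ge\delta N^\alpha$ for $0<\delta\le1$.*

*Proof.* Combine Proposition 3 in the appendix with both parts of Lemma 3. ∎

## 4. Numerical example

The following example can be checked by hand. Take $\mu=\eta=1$ and the five-species plant (10) with $m=4$ and

$$
y=\frac{\xi_0+1024\,\xi_4}{10250},\qquad D=\operatorname{diag}(0,15,15,15,15).
$$

The sensor reads an immobile species together with the end product of a diffusing cascade. We have

$$
G=\frac1{10},\qquad u^*=10,\qquad v^*=\frac1{10},\qquad K=\frac{5121}{10250}<\frac12 .
$$

For $\zeta=(9-3\mathrm i)/10$, formula (13) gives $\lambda=(3+4\mathrm i)/15$. This is a spatial zero, because

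$$
(1+15\lambda)^4=(4+4\mathrm i)^4=-1024 .
$$

The corresponding exponent is $\log_2(1/|\zeta|)=\frac12\log_2(10/9)\approx0.076$.

By Theorem 2, every finite network of these cells converges to its equilibrium. By Theorem 1(a), a single constant bounds $M_\Gamma(1)$ on all finite subgraphs of $\mathbb Z^3$. By Theorem 3, however, $M_\Gamma(1)\ge N^{0.07}$ on all sufficiently large complete binary trees, although no cell there has more than three neighbors. This last statement is asymptotic, and we have not estimated the size at which the growth becomes visible.

## 5. Conclusions

Diffusion of the plant species preserves the boundedness found in [4] on each finite network. On graphs of bounded degree, the actuator and the plant even obey bounds independent of the number of cells. For families closed under subgraphs, the sensor obeys such a bound for every circuit exactly when growth is subexponential. The failure on trees and expanders occurs in networks that are stable in the Euclidean norm with constants independent of $N$, so such estimates cannot exclude large concentrations in individual cells.

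Our lower bounds need a spatial zero, which the plant (10) obtains from two parallel paths. A pure cascade, such as the plant in the four-dimensional model of [1, 4], has none. Theorem 1(a) covers that model, but we do not know whether it is uniformly bounded on trees. We also leave open the optimal exponent for $K\ge1$, and the effect of diffusion or dilution of the controller species.

## Appendix A. Technical results

The first estimate is the polynomial approximation argument of Demko, Moss and Smith [16] and of Benzi and Golub [17].

**Proposition 1.** *There are $C$ and $\vartheta\in(0,1)$, depending only on the circuit and $q$, such that $|H_{ij}|\le C\vartheta^{d_{ij}}$ on every connected graph with degrees at most $q$.*

*Proof.* By Lemma 1, the rational function $1/g$ is analytic near $[0,2q]$. Bernstein's approximation theorem then gives polynomials $p_k$ of degree at most $k$ with $|1/g-p_k|\le C\vartheta^k$ on this interval. As $L$ is symmetric, $|H-p_k(L)|\le C\vartheta^k$. If $d_{ij}=k+1$, then $p_k(L)_{ij}=0$, which proves the estimate for $i\ne j$. The diagonal entries are bounded by Lemma 1. ∎

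The counting step in the next proof adapts the signature argument of Pach, Solymosi and Tardos [18].

**Proposition 2.** *Let $\mathcal F$ satisfy the hypotheses of Theorem 1(b). There are an integer $\ell\ge1$ and a number $\kappa>0$ with the following property. For infinitely many $r$, the family contains a tree $T(r,S)$ in which $S$ is the set of endpoints of at least $\kappa r$ pairwise disjoint intervals of length $\ell$.*

*Proof.* For some $\omega\in(0,1]$, we have $\beta(R)\ge e^{2\omega R}$ for infinitely many integers $R$. When $R$ is large, a ball of that size contains a sphere of some radius $r\le R$ with at least $e^{\omega R}\ge e^{\omega r}$ vertices. Such a sphere has at most $q^r$ vertices, so these radii are unbounded.

In a breadth-first spanning tree of the ball, keep the paths from the center to this sphere. They form a rooted tree $T$ with at least $e^{\omega r}$ leaves, all at depth $r$, and at most $q$ children per vertex.

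Let $\Sigma(T)$ be the collection of sets $S$ for which $T$ contains a copy of $T(r,S)$ with the same root. Pruning shows that $\Sigma(T)$ is closed under taking subsets. We claim that

$$
\#\{\text{leaves of }T\}\le\sum_{S\in\Sigma(T)}q^{\#S}. \tag{14}
$$

For a tree of depth zero, both sides equal one. For the induction step, consider the subtrees rooted at the children of the root, keeping their original level numbers. Suppose that $S\subseteq\{1,\dots,r-1\}$ occurs in exactly $h$ of these subtrees, where $1\le h\le q$. Then $S\in\Sigma(T)$, and if $h\ge2$, also $S\cup\{0\}\in\Sigma(T)$. In either case, these sets contribute at least $hq^{\#S}$ to the right side of (14). Summing over $S$ and applying the induction hypothesis proves the claim.

Let $k$ be the largest cardinality of a member of $\Sigma(T)$, and put $t=\omega/(2q)<1$. By (14),

$$
e^{\omega r}\le t^{-k}\sum_{S\subseteq\{0,\dots,r-1\}}(qt)^{\#S}=t^{-k}(1+qt)^r\le t^{-k}e^{\omega r/2}.
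$$

Thus $k\ge\chi r$, where $\chi=\omega/(2\log(1/t))$.

List a largest member of $\Sigma(T)$ in increasing order. Pair its first element with its second, its third with its fourth, and so on. For large $r$, this gives at least $\chi r/3$ disjoint intervals of total length at most $r$. At least $\chi r/6$ of them have length at most $6/\chi$, so at least $\chi^2r/36$ have a common length $\ell\le6/\chi$.

The endpoints of these last intervals form a set $S\in\Sigma(T)$, and $T(r,S)\in\mathcal F$ by closure under subgraphs. One value of $\ell$ occurs for infinitely many $r$. Take that value and $\kappa=\chi^2/36$. ∎

**Proposition 3.** *For graphs as in Corollary 1, there are a nonreal $\lambda$ and an exponent $\alpha>0$ such that $\|(L-\lambda I)^{-1}\|\ge\gamma N^{2\alpha}$ for infinitely many of the graphs.*

*Proof.* Put

$$
Q=I-\frac{L}{2q},\qquad \Pi=\frac1N\mathbf 1\mathbf 1^\top,\qquad Q_0=Q-\Pi .
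$$

The spectrum of $Q_0$ lies in $[0,r_0]$ for a fixed $r_0<1$. Fix radii $r_0<r_1<r_2<1$, and take $N$ large.

For $k=\lfloor\log_{q+1}(N/2)\rfloor$, each row of $Q^k$ has at most $N/2$ nonzero entries. Hence $\|Q_0^k\|=\|Q^k-\Pi\|\ge1/2$. By Cauchy's formula for $Q_0^k$, some point on the circle $|z|=r_2$ satisfies $\|(zI-Q_0)^{-1}\|\ge r_2^{-k-1}/2$. At that point, the function

$$
\phi(z):=\frac{\log^+\|(zI-Q_0)^{-1}\|}{\log N}
$$

is at least a positive constant independent of the graph.

This function is nonnegative and subharmonic on $|z|>r_0$, and it vanishes near infinity. The Poisson inequality bounds its values on $|z|=r_2$ by $(r_2+r_1)/(r_2-r_1)$ times its mean on $|z|=r_1$. That mean is therefore at least $4\alpha$, for a fixed $\alpha>0$.

On $|z|=r_1$, symmetry of $Q_0$ gives $\|(zI-Q_0)^{-1}\|\le\sqrt N/(r_1-r_0)$, so $\phi\le1$ for large $N$. The part of this circle where $\phi\ge2\alpha$ thus has normalized measure at least $2\alpha$. The set of points that lie in this part for infinitely many graphs also has measure at least $2\alpha$, so it contains a nonreal $z$.

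Set $\lambda=2q(1-z)$. The identity

$$
2q\,(L-\lambda I)^{-1}=(zI-Q_0)^{-1}+\Bigl(\frac1{z-1}-\frac1z\Bigr)\Pi
$$

and $\|\Pi\|=1$ complete the proof. ∎
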